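\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}

\title{Lazy Barrier Monte Carlo: Sampling and Integrating\\ Graph-Based Convex Potentials at Any Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
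In many sampling problems the potential is a sum of convex terms, one for each edge of a graph, and a single term is much cheaper to evaluate than the gradient. Coordinate samplers exploit this, but their cost grows polynomially with the condition number. We propose Lazy Barrier Monte Carlo (LBMC), a polynomial-time method that removes this dependence. On any graph with $m$ edges, it samples to total variation error $\epsilon$ with $\tO(m^{4/3})$ evaluations of single terms. The condition number and $1/\epsilon$ enter only through logarithms, and no smoothness is needed. LBMC also estimates the normalizing constant to relative error $\epsilon$ with $\tO(m^{4/3}\epsilon^{-2/3})$ evaluations. This second bound is optimal up to logarithms, even for independent and well-conditioned terms. When each term has any fixed number of variables, both costs remain subquadratic in $m$.
\end{abstract}

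\section{Introduction}

Two basic tasks in Bayesian statistics and statistical physics are to draw a sample from
\begin{equation}\label{eqn:target}
p(x)=\frac1Z e^{-f(x)},\qquad x\in\RR^d,
\end{equation}
and to compute the normalizing constant $Z$. We take $f$ to be convex.

\citet{DLLW} argued that in high dimensions one should count evaluations of small pieces of $\nabla f$, and not only full gradients. One of their two motivating examples is the graph-based potential
\begin{equation}\label{eqn:graph}
f(x)=\sum_{(i,j)\in\mathcal E}f_{ij}(x_i,x_j).
\end{equation}
Their method, Random Coordinate Underdamped Langevin Monte Carlo (RC-ULMC), has a cost bound of order at least $d^{3/2}\kappa^{1/2}/\epsilon$, where $\kappa$ is the condition number. Later coordinate samplers have improved the dependence on $d$ and $\epsilon$, but a power of $\kappa$ has stayed. This matters for \eqref{eqn:graph}, since stiff edges, weak priors and long paths in the graph all make $\kappa$ large.

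For a general potential, a power of $\kappa$ is unavoidable unless one pays for about $d$ full gradients \citep{CDLLN}. For the \emph{minimization} of \eqref{eqn:graph} with convex terms, the situation is different: nearly linearly many evaluations of single terms suffice, whatever the conditioning \citep{DJLPY}. We ask whether sampling and integration can also be freed from the condition number. The obvious attempt is to tabulate each of the $m=|\mathcal E|$ terms. This needs accuracy about $1/m$ per term, hence about $m$ points per term and $m^2$ evaluations in all.

Throughout, the ``cost'' of an algorithm is its expected number of \emph{local queries}. A local query returns the value and a subgradient of one term at one point. We prove the following.
\begin{itemize}[itemsep=0pt]
\item[1.] For every graph and all convex terms, LBMC samples from $p$ at cost $\tO(m^{4/3})$; see Theorem~\ref{thm:main} and Corollary~\ref{cor:smooth}. On graphs of bounded degree, the change from RC-ULMC is
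\[
d^{3/2}\kappa^{1/2}/\epsilon\ \longrightarrow\ d^{4/3}\,\mathrm{polylog}(d\kappa/\epsilon).
\]
\item[2.] LBMC estimates $Z$ to relative error $\epsilon$ at cost $\tO(m^{4/3}\epsilon^{-2/3})$; see Theorem~\ref{thm:main}.
\item[3.] The bound for $Z$ is tight in both $m$ and $\epsilon$, over all algorithms; see Proposition~\ref{prop:lower}. Up to logarithms, an arbitrarily coupled and arbitrarily ill-conditioned model costs no more to integrate than $m$ independent, well-conditioned edges.
\end{itemize}

The method runs a Markov chain above the graphs of the terms. The region above each graph is covered by ellipsoidal cells, and a term is queried only when the chain enters a cell it has not seen. A barrier of weight about $1/m$ hardly changes the target, yet it makes the chain mix in about $m$ steps. Suppose a term has bounded slope on the scale of its marginal. At height $t$ above its graph there are about $1/t$ cells, and the chain spends a fraction $t$ of its time there. We use a barrier of size $1/t$, much steeper than the usual $\log(1/t)$. This allows the chain to be slowed down by a further factor $t$ at that height, with no loss in mixing. The number of cells discovered per term is then
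\[
\max_t\ \min\{1/t,\ mt^2\}=m^{1/3}.
\]

Three things are needed to turn this count into a proof. The barrier must be fixed before the run, although only the visited part of it is ever computed. The count must hold for terms of arbitrary steepness. Finally, the marginals move during annealing, and we must show that they rarely move to a new region.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:classical} recalls the classical tools. The algorithm is in Section~\ref{sec:algorithm} and the results are in Section~\ref{sec:results}. Proofs are given in the appendices.

\section{Related works}\label{sec:related}

Besides RC-ULMC, coordinate samplers with non-asymptotic guarantees include the zigzag process \citep{LW} and the Gibbs sampler, which needs $\tO(d\kappa)$ updates \citep{ALZ}. \citet{LWJ} study quantum algorithms for potentials with local structure. With full gradients, $\tO(\kappa^{2/3}d^{1/3})$ queries suffice \citep{CCRZ}, and $\tO(\kappa^{1/2}d^{1/4})$ suffice from a warm start \citep{CCLZ,YGC}. For $\kappa=2$ the count is $d^{o(1)}$ \citep{OAI}. General log-concave samplers \citep{LV06} depend only logarithmically on $\kappa$, but their bounds are at least quadratic in $d$, and each evaluation of $f$ costs $m$ local queries. We know of no earlier bound for \eqref{eqn:graph} that is both subquadratic in $m$ and polylogarithmic in $\kappa$.

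For normalizing constants, \citet{GLL} give upper bounds polynomial in $d$ and $\kappa$ and proportional to $\epsilon^{-2}$. They also prove lower bounds with products of low-dimensional potentials that carry hidden bumps. Our lower bound adapts their construction, which goes back to \citet{Bak}. The new part of our result is the matching upper bound.

The closest work is that of \citet{DJLPY}. Their interior point method minimizes a sum of convex terms, and it queries a term only when its current approximation is no longer adequate. We borrow this principle. A sampler faces an additional difficulty: it has to explore each term across the whole width of its marginal, and it has to do so without bias.

Several other ingredients are known. Barrier geometry entered sampling through the Dikin walk \citep{KN}, and \citet{KV} combine epigraph lifting with annealing of a barrier. Our Markov chain is a non-Euclidean proximal sampler in the sense of \citet{LST} and \citet{GLLST}. The Brascamp--Lieb inequality is used for mirror Langevin diffusions by \citet{CLLMRS}. Charging lazy updates to the length of a path is standard in interior point methods \citep{Kar}. Our cells are versions of Macbeath regions, and our estimate of their number refines, by one parameter, the kind of count found in \citet{BL} and \citet{AM}.

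\section{Notations and assumptions}\label{sec:notation}

We allow each term to depend on $k$ variables, where $k$ is fixed. The case \eqref{eqn:graph} is $k=2$.

\begin{assum}\label{assum:main}
The target \eqref{eqn:target} is supported on $(-1,1)^d$, and $f(x)=\sum_{e=1}^m f_e(x_{S_e})$. The sets $S_e$ are known, have $k$ elements, and cover $\{1,\dots,d\}$. Each $f_e$ is convex on $(-1,1)^k$, and $|f_e|\le G$ for a known $G\ge1$.
\end{assum}

Terms with fewer variables can be padded. Note that $d\le km$. Our bounds are polylogarithmic in $G$, so the cube is only a normalization; Corollary~\ref{cor:smooth} treats $\RR^d$.

Constants $c,C>0$ depend only on $k$. We write $\asymp$ for two-sided bounds with such constants, for matrices as well as numbers. For a target accuracy $\epsilon\in(0,1/2]$ put
\[
\ell=C_0\log(2mG/\epsilon),
\]
where $C_0=C_0(k)$ is large and is chosen after all other constants. The notation $\tO$ hides powers of $\ell$. We set $N=m$ for sampling and $N=m/\epsilon^2$ for integration. A quantity is \emph{negligible} if it is at most $e^{-\ell}$ times a fixed polynomial in $m,G,N,\ell$. For a matrix $A\succ0$ we write $|v|_A^2=v^\top Av$. Running times refer to exact real arithmetic.

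\section{Classical barriers and inequalities}\label{sec:classical}

Let $n=k+1$ and let $Q\subset\RR^n$ be a convex body. Its \emph{universal barrier} is
\[
\phi_Q(y)=\log\vol\{\xi:\langle\xi,y'-y\rangle\le1\ \text{for all }y'\in Q\},\qquad y\in\operatorname{int}Q.
\]
Put $H_Q=\nabla^2\phi_Q$ and $\cM_Q(y)=\{v:y\pm v\in Q\}$. When $Q$ is understood, we write $\|v\|_y=|v|_{H_Q(y)}$, we write $\|\cdot\|_y^*$ for the dual norm, and we set $D(y,r)=\{y':\|y'-y\|_y\le r\}$.

\begin{theorem}[\citealp{NN,LY}]
The function $\phi_Q$ is an $n$-self-concordant barrier. In particular, for $y,y'\in\operatorname{int}Q$ and $r=\|y'-y\|_y$:
\begin{itemize}[itemsep=0pt,leftmargin=3em]
\item[(B1)] $\{\|v\|_y\le1\}\subset\cM_Q(y)\subset\{\|v\|_y\le C\}$, and $\|\nabla\phi_Q(y)\|_y^*\le\sqrt n$;
\item[(B2)] if $r<1$, then $(1-r)\|v\|_y\le\|v\|_{y'}\le(1-r)^{-1}\|v\|_y$;
\item[(B3)] $\phi_Q(y')-\phi_Q(y)-\langle\nabla\phi_Q(y),y'-y\rangle\ge r-\log(1+r)$.
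\end{itemize}
\end{theorem}

The following consequences are proved in Appendix~\ref{app:barrier}.

\begin{lemma}\label{lem:barrierfacts}
With the same notation:
\begin{itemize}[itemsep=0pt,leftmargin=3em]
\item[(B4)] $\sqrt{\det H_Q}\asymp e^{\phi_Q}$. If $Q\subset Q'$, then $\phi_{Q'}\le\phi_Q$ and $H_{Q'}\preceq CH_Q$.
\item[(B5)] If $g\ge0$ is concave on $\operatorname{int}Q$ and $r<1$, then $|g(y')-g(y)|\le r\,g(y)$.
\item[(B6)] $\|v\|_y\le C(1+r)\|v\|_{y'}$.
\item[(B7)] Let $\lambda\le\phi_Q$ be affine, with $\phi_Q-\lambda\le A$ at both $y$ and $y'$. Then $r\le C$ and $H_Q(y)\asymp H_Q(y')$, with constants that also depend on $A$.
\end{itemize}
\end{lemma}

Now let $\nu\propto e^{-V}$ be a log-concave density on a bounded open convex subset of $\RR^q$, with mean $\bar y$. We use four known facts.
\begin{itemize}[itemsep=1pt,leftmargin=3em]
\item[(L1)] Marginals of $\nu$ are log-concave. Moreover $\sup\nu\le e^q\nu(\bar y)$, $\EE V-\inf V\le q$, and $\Var V\le q$ \citep{Fra,FMW}.
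\item[(L2)] The support contains $\bar y+\Cov(\nu)^{1/2}v$ whenever $|v|<1/e$. For any norm, $\|y-\bar y\|$ exceeds $r(\EE\|y-\bar y\|^2)^{1/2}$ with probability at most $Ce^{-cr}$ (see \citealp{LV07}; the second statement is Borell's lemma).
\item[(L3)] If $\nabla^2V\succeq\mathsf H$ in the sense of distributions, with $\mathsf H\succ0$ continuous, then $\Var\,g\le\EE|\nabla g|^2_{\mathsf H^{-1}}$ for Lipschitz $g$ \citep{BrL}. The nonsmooth case follows by mollifying $V$ on compact convex subsets.
\item[(L4)] Suppose the support contains a known ball of radius $r$ and has diameter at most $R$, and $V$ oscillates by at most $A\ge1$. Given membership and evaluation oracles, $\nu$ can be sampled to total variation error $\delta$ in time polynomial in $q$ and $\log(AR/r\delta)$ \citep{LV06}.
\end{itemize}

\section{Lazy Barrier Monte Carlo}\label{sec:algorithm}

The parameters of the method are
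\[
B=e^{4\ell},\qquad \rho=\beta_0=e^{-2\ell},\qquad w_0=\frac1{N\ell^3},\qquad \Lambda=\ell^{k+3},\qquad \eta=\Lambda^{-3}.
\]

\paragraph{Lifting.}
We give each term a height $s_e$. Write $Y=(x,s)\in\RR^{d+m}$ and $y_e=(x_{S_e},s_e)\in\RR^n$. Let $K_e$ be the closure of $\{(\xi,s):\xi\in(-1,1)^k,\ f_e(\xi)<s<B\}$. The \emph{slack} $t_e(\xi,s)=s-f_e(\xi)$ is concave and nonnegative there. We write $\phi_e,H_e$ for $\phi_{K_e},H_{K_e}$, and local norms refer to $K_e$. The analysis takes place on the convex sets
\[
\Omega_e=\{y\in K_e:\dist(y,\partial K_e)>\rho\},\qquad \cY=\{Y:y_e\in\Omega_e\text{ for all }e\}.
\]

\paragraph{Local models.}
Fix $e$ and a point $z$ inside the box $Q_0=[-1,1]^k\times[-G,B]$. Starting from $Q=Q_0$, repeat the following round. Let $v_1,\dots,v_n$ be the semi-axes of the ellipsoid $\{|v|_{H_Q(z)}\le1\}$, and query $f_e$ to test whether the $2n$ points $z\pm c_0v_i$ lie in $K_e$. Here $c_0$ is a small constant. If they all do, stop. Otherwise intersect $Q$ with the tangent half-space that cuts off one of them. Ties are broken by a fixed rule.

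The point $z$ is \emph{valid} if it stays in $\operatorname{int}Q$ and the procedure stops within $\ell^2$ rounds. In that case let $Q_z\supset K_e$ be the final polytope. Let $\widehat H_z=H_{Q_z}(z)$, and let $\lambda_z$ be the tangent affine function of $\phi_{Q_z}$ at $z$. One more query gives an affine function $t_z\ge t_e$ with $t_z(z)=t_e(z)$. Define
\begin{equation}\label{eqn:local}
\psi_z=\frac{\phi_{Q_z}+\lambda_z}{2\ell}-\log t_z,\qquad
b_z(y)=\Big(1-r_0^{-2}|y-z|^2_{\widehat H_z}\Big)_+^3,\qquad E_z=\{b_z>0\}.
\end{equation}
Lemma~\ref{lem:model} shows that $\widehat H_z\asymp H_e(z)$. We fix the constant $r_0$ so that the \emph{cell} $E_z$ lies in $D(z,1/20)$.

\paragraph{The barrier.}
For each $e$, take an independent Poisson process of unit intensity on $Q_0\times(0,\infty)$. We call $z$ a \emph{site} if $(z,\tau)$ is a point of this process, $z$ is valid, and $\tau\le\Lambda(\det\widehat H_z)^{1/2}$. Put
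\[
\psi_e=\sup_{\text{sites }z}\psi_z,\qquad \Sigma_e=\sum_{\text{sites }z}b_z .
\]
The function $\psi_e$ is convex. Both functions are determined by $f_e$ and the Poisson process, so they do not depend on the path of the sampler. The \emph{window} of a valid point $a$ is
\[
\big\{(z,\tau):|z-a|_{\widehat H_a}\le C_1,\ \tau\le C_1\Lambda(\det\widehat H_a)^{1/2}\big\}.
\]

\begin{proposition}\label{prop:barrier}
For a suitable constant $C_1$, the following hold outside an event of negligible probability, for all $e$ and all $y\in\Omega_e$.
\begin{itemize}[itemsep=0pt]
\item[(a)] $|\psi_e(y)+\log t_e(y)|\le C$, and $\|\nabla\psi_e(y)\|_y^*\le C$ wherever the gradient exists.
\item[(b)] Near $y$, the function $\psi_e$ is a maximum of finitely many smooth functions. At $y$, each of them equals $\psi_e(y)$ and has Hessian at least $cH_e(y)/\ell$.
\item[(c)] $\Sigma_e(y)\ge1/2$, and $y$ lies in the cells of at most $C\Lambda$ sites.
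\item[(d)] The window of any $a\in\Omega_e$ contains at most $C\Lambda$ Poisson points. If $y\in D(a,1/2)$, then every site with $b_z(y)>0$ or $\psi_z(y)=\psi_e(y)$ comes from this window.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:barrier}. From now on we condition on Poisson processes with these properties.

\paragraph{Intermediate targets.}
For an inverse temperature $\beta$ and a barrier weight $w\ge0$, let
\[
\Theta_\beta(a)=a+5\ell+N\log\Big(1+\frac{e^a}{N\beta}\Big),\qquad R_\beta(Y)=\sum_e\Theta_\beta(\psi_e(y_e)),
\]
\begin{equation}\label{eqn:V}
V_{\beta,w}(Y)=\beta\sum_es_e+wR_\beta(Y),\qquad \pi_{\beta,w}\propto e^{-V_{\beta,w}}\ \text{ on }\cY.
\end{equation}
The $x$-marginal of $\pi_{1,0}$ is $p$ up to a negligible error. The barrier grows like $1/(\beta t_e)$ until it reaches size $N$, since
\begin{equation}\label{eqn:omega}
\Theta_\beta'(-\log t)=1+\frac1{\beta t+1/N}=:\omega_\beta(t).
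\end{equation}

\paragraph{One step.}
The Markov kernel $P_{\beta,w}$ moves from $Y$ in two parts.
\begin{itemize}[itemsep=0pt]
\item[1.] Independently for each $e$, choose a site $z_e$ with probability $b_{z_e}(y_e)/\Sigma_e(y_e)$, and draw
\[
u_e\sim\mathcal N\Big(y_e,\ \frac{\eta}{\omega_\beta(t_e(z_e))}\widehat H_{z_e}^{-1}\Big).
\]
\item[2.] Draw the new state from the posterior of $Y$ given the observation $O=(z_e,u_e)_e$, with prior $\pi_{\beta,w}$.
\end{itemize}

\paragraph{Lazy evaluation.}
For each $e$ the algorithm keeps a list of \emph{anchors}. Whenever the current $y_e$ lies in no cell $E_a$ of an anchor $a$, it becomes a new anchor. The algorithm then builds the local model at $y_e$, reveals the Poisson points in its window, and builds their local models. This takes $\tO(1)$ queries, and a step makes no other queries.

The posterior is supported on $\{y_e\in E_{z_e}\text{ for all }e\}$. By (B2), $E_{z_e}\subset D(y_e,1/8)\subset D(a,1/2)$ for an anchor $a$. If $\dist(y_e,\partial K_e)\ge2\rho$, then also $E_{z_e}\subset\Omega_e$, by (B5). When this holds for all $e$, Proposition~\ref{prop:barrier}(d) shows that the stored data determine the whole posterior exactly.

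\paragraph{Annealing.}
The pair $(\beta,w)$ follows three legs,
\begin{equation}\label{eqn:path}
(\beta_0,w_0)\to(\beta_0,1)\to(1,1)\to(1,w_0).
\end{equation}
In the coordinates $(\log\beta,\log w)$ this path has length at most $C\ell$. Stage $j$ advances along it by $h_j=\ell^{-3}(1+w_{j-1}m)^{-1/2}$, or by less if a leg ends. Let $V_j,\pi_j,P_j$ belong to the point $(\beta_j,w_j)$ reached, for $0\le j\le J$, and set $T_j=\lceil\Lambda^8h_jN\rceil$. Then
\begin{equation}\label{eqn:schedule}
\sum_jh_j\le C\ell,\qquad J=\tO(\sqrt m),\qquad \sum_jT_j=\tO(N).
\end{equation}

\begin{algorithm}[htb]
\caption{\textbf{Lazy Barrier Monte Carlo (LBMC)}}\label{alg:main}
\textbf{Input:} the sets $S_e$; the bound $G$; the accuracy $\epsilon$; local queries to $f$.

\textbf{Initial:} Draw $x$ uniformly from the cube and set $s_e=f_e(x_{S_e})+t_e$, with independent exponential variables $t_e$ of rate $\beta_0$. Accept with probability $e^{-w_0R_{\beta_0}(Y)}$, trying at most $3\ell$ times.

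\textbf{For} $j=1,\dots,J$: take $2T_j$ steps of $P_j$. Let $\hat r_j$ be the average of $e^{V_j-V_{j-1}}$ over the last $T_j$ states.

\textbf{Output (sampling):} Return $x$ with probability $\min\{1,e^{w_0R_1(Y)-1}\}$. Otherwise start again, at most $3\ell$ times.

\textbf{Output (integration):} Return $\widehat Z=2^d\beta_0^{-m}/\prod_j\hat r_j$.
\end{algorithm}

The algorithm halts with an arbitrary output if an operation is undefined, if its trials run out, or if a window contains more than $\ell\Lambda$ points.

\section{Main results}\label{sec:results}

We first give the convergence rate of the Markov chain, then the cost of LBMC, and finally a lower bound.

\subsection{Convergence of the Markov chain}

\begin{theorem}\label{thm:gap}
Suppose that Assumption~\ref{assum:main} holds, and let $\beta\in[\beta_0,1]$ and $w\in(0,1]$. Then $P_{\beta,w}$ is reversible with respect to $\pi_{\beta,w}$ and positive semidefinite, and its spectral gap is at least $w\Lambda^{-4}$. The posterior in each step is log-concave.
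\end{theorem}

The proof is in Appendix~\ref{app:gap}. Up to logarithms, the rate depends only on the barrier weight. The graph and the conditioning play no role.

\subsection{Cost of LBMC}

Define
\[
\alpha_1=\frac15,\qquad \alpha_k=\frac{k-1}{k+1}\quad(k\ge2).
\]
Thus $\alpha_2=1/3$, and $\alpha_k<1$ for every $k$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{assum:main} holds.
\begin{itemize}[itemsep=0pt]
\item With $N=m$, the law of the output of Algorithm~\ref{alg:main} is within $\epsilon$ of $p$ in total variation. The cost is $\tO(m^{1+\alpha_k})$.
\item With $N=m/\epsilon^2$, we have $|\widehat Z/Z-1|\le\epsilon$ with probability at least $2/3$. The cost is $\tO\big(m(m/\epsilon^2)^{\alpha_k}\big)$.
\end{itemize}
In both cases the algorithm can be implemented in time polynomial in $N$ and $\ell$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The theorem covers the smooth, strongly convex setting of \citet{DLLW} whenever the edge terms are convex.

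\begin{cor}\label{cor:smooth}
Let $f$ be given by \eqref{eqn:graph} on $\RR^d$, with $m$ convex differentiable terms. Suppose that $f$ is $\mu$-strongly convex, that $\nabla f$ is $L$-Lipschitz, and that a point $x^0$ within $R_0/\sqrt\mu$ of the minimizer is given, where $R_0\ge1$. Put $\kappa=L/\mu$. Then, up to powers of $\log(m\kappa R_0/\epsilon)$:
\begin{itemize}[itemsep=0pt]
\item sampling to error $\epsilon$, in total variation or in $\sqrt\mu\,W_2$, costs $m^{4/3}$;
\item estimating $Z$ to relative error $\epsilon$ costs $m^{4/3}\epsilon^{-2/3}$.
\end{itemize}
\end{cor}

\begin{proof}
Let $R=(R_0+C\sqrt{d+\log(1/\epsilon)})/\sqrt\mu$. By strong log-concavity, the cube with center $x^0$ and half-side $R$ carries all but $\epsilon/4$ of the mass. Query every term at $x^0$ and subtract its tangent function. The remainders are nonnegative and sum to at most $L|x-x^0|^2/2$. Varying only the two coordinates of one edge shows that its remainder is at most $LR^2$ on the cube. Next add each linear function $\partial_if(x^0)(x_i-x_i^0)$ to one edge at $i$. The new terms sum to $f-f(x^0)$. After rescaling they satisfy Assumption~\ref{assum:main} with $G=3LR^2$, so Theorem~\ref{thm:main} applies.

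For the $W_2$ bound, take a coupling that is optimal for total variation and use the Cauchy--Schwarz inequality with fourth moments. A total variation error that is polynomially small in $\epsilon/(dR_0)$ suffices.
\end{proof}

We compare these bounds with earlier ones on graphs of bounded degree, where $m=\Theta(d)$.
\begin{enumerate}[wide,labelindent=0pt]
\item[Case 1:] Sampling. Up to logarithms, the cost $d^{4/3}$ improves on the bound for RC-ULMC in each of $d$, $\kappa$ and $\epsilon$. It is below the Gibbs bound $d\kappa$ when $\kappa\gg d^{1/3}$. When $\kappa\gg d^{2/3}$, it is also below $d\sqrt\kappa$, the rate of accelerated coordinate descent in optimization.
\item[Case 2:] Integration. The cost equals that of $\tO(d^{1/3}\epsilon^{-2/3})$ full gradients. By the next subsection, no algorithm improves on it by more than logarithms.
\end{enumerate}

\subsection{Tightness of the bound}

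\begin{proposition}\label{prop:lower}
Let $m/\epsilon^2\ge C$. Consider an algorithm that estimates $Z$ to relative error $\epsilon$, with probability at least $2/3$, whenever the sets $S_e$ are disjoint and $I\preceq\nabla^2f_e\preceq3I$. Its worst-case cost is at least
\[
c\,m\,(m/\epsilon^2)^{k/(k+4)}.
\]
This holds on the cube, with $G=C$, and also on $\RR^d$, with known minimizer.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. For $k=1$ and $k=2$ we have $k/(k+4)=\alpha_k$, so the integration bound in Theorem~\ref{thm:main} is optimal up to logarithms. A graph of bounded degree without isolated nodes has a matching of size $\Omega(d)$. We can put the hard terms on this matching and a quadratic on each remaining node. Hence the cost of integration is $\widetilde\Theta(d^{4/3}\epsilon^{-2/3})$ on \emph{every} such graph.

We close with the limits of these results. They require each term to be convex and to be accessible on its own, which is more than an oracle for $\partial_if$ provides. The bounds count queries, and the running time is a larger polynomial. We do not claim that the exponent $4/3$ is optimal for sampling, or that $\alpha_k$ is optimal for integration when $k\ge3$.

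\begin{thebibliography}{99}\small
\bibitem[Abdelkader and Mount(2018)]{AM} A.~Abdelkader and D.~Mount. Economical Delone sets for approximating convex bodies. \emph{SWAT}, 2018.
\bibitem[Ascolani et~al.(2024)]{ALZ} F.~Ascolani, H.~Lavenant, and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
\bibitem[Bakhvalov(1959)]{Bak} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{Vestnik MGU}, 1959.
\bibitem[B\'ar\'any and Larman(1988)]{BL} I.~B\'ar\'any and D.~Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 1988.
\bibitem[Brascamp and Lieb(1976)]{BrL} H.~Brascamp and E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem[Chen et~al.(2026a)]{CCLZ} F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.
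\bibitem[Chen et~al.(2026b)]{CCRZ} F.~Chen, S.~Chewi, A.~Rakhlin, and M.~S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.
\bibitem[Chewi et~al.(2020)]{CLLMRS} S.~Chewi, T.~Le~Gouic, C.~Lu, T.~Maunu, P.~Rigollet, and A.~Stromme. Exponential ergodicity of mirror-Langevin diffusions. \emph{NeurIPS}, 2020.
\bibitem[Chewi et~al.(2024)]{CDLLN} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM}, 71, 2024.
\bibitem[Ding et~al.(2020)]{DLLW} Z.~Ding, Q.~Li, J.~Lu, and S.~J. Wright. Random coordinate underdamped Langevin Monte Carlo. arXiv:2010.11366, 2020.
\bibitem[Dong et~al.(2022)]{DJLPY} S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. \emph{NeurIPS}, 2022.
\bibitem[Fradelizi(1997)]{Fra} M.~Fradelizi. Sections of convex bodies through their centroid. \emph{Arch. Math.}, 69, 1997.
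\bibitem[Fradelizi et~al.(2016)]{FMW} M.~Fradelizi, M.~Madiman, and L.~Wang. Optimal concentration of information content for log-concave densities. \emph{High Dimensional Probability VII}, 2016.
\bibitem[Ge et~al.(2020)]{GLL} R.~Ge, H.~Lee, and J.~Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. \emph{STOC}, 2020.
\bibitem[Gopi et~al.(2023)]{GLLST} S.~Gopi, Y.~T. Lee, D.~Liu, R.~Shen, and K.~Tian. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. \emph{COLT}, 2023.
\bibitem[Kannan and Narayanan(2012)]{KN} R.~Kannan and H.~Narayanan. Random walks on polytopes and an affine interior point method for linear programming. \emph{Math. Oper. Res.}, 37, 2012.
\bibitem[Karmarkar(1984)]{Kar} N.~Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4, 1984.
\bibitem[Kook and Vempala(2024)]{KV} Y.~Kook and S.~Vempala. Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. \emph{COLT}, 2024.
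\bibitem[Lee et~al.(2021)]{LST} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem[Lee and Yue(2021)]{LY} Y.~T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. \emph{Math. Oper. Res.}, 46, 2021.
\bibitem[Liu et~al.(2026)]{LWJ} C.~Liu, Q.~Wang, and Z.~Ji. Quantum speedups for log-concave sampling from local structure. arXiv:2609.20253, 2026.
\bibitem[Lov\'asz and Vempala(2006)]{LV06} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}, 2006.
\bibitem[Lov\'asz and Vempala(2007)]{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem[Lu and Wang(2020)]{LW} J.~Lu and L.~Wang. Complexity of zigzag sampling algorithm for strongly log-concave distributions. arXiv:2012.11094, 2020.
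\bibitem[Naor et~al.(2006)]{NPSS} A.~Naor, Y.~Peres, O.~Schramm, and S.~Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.}, 134, 2006.
\bibitem[Nesterov and Nemirovskii(1994)]{NN} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem[OpenAI(2026)]{OAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, September 2026.
\bibitem[Yuan et~al.(2026)]{YGC} B.~Yuan, W.~Guo, and Y.~Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248, 2026.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}

We often use the following remark. If $0\prec A\preceq CA'$ and $\det A'\le C\det A$, then $A\asymp A'$.

\begin{proof}[Proof of Lemma~\ref{lem:barrierfacts}]
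(B4) Let $P$ be the polar of $Q-y$. The polar of $\cM_Q(y)$ is $\mathrm{conv}(P\cup-P)$, which lies between $P$ and $P-P$. By the Rogers--Shephard inequality, its volume is comparable to $\vol P=e^{\phi_Q(y)}$. By (B1) it is also comparable to $\sqrt{\det H_Q(y)}$. Enlarging $Q$ shrinks $P$ and enlarges $\cM_Q(y)$, which gives the other two claims.

(B5) The points $y\pm(y'-y)/r$ lie in $Q$. Apply concavity and $g\ge0$ on the segment between them.

(B6) We have $y=\frac1{1+r}y'+\frac r{1+r}y''$ with $y''=y-(y'-y)/r\in Q$. Hence $\cM_Q(y')\subset(1+r)\cM_Q(y)$, and (B1) applies.

(B7) Let $y_*$ minimize $\phi_Q-\lambda$, so that $\nabla\phi_Q(y_*)=\nabla\lambda$. The minimum is nonnegative, and therefore
\[
\phi_Q(y)-\phi_Q(y_*)-\langle\nabla\phi_Q(y_*),y-y_*\rangle\le A.
\]
By (B3), $\|y-y_*\|_{y_*}\le C$. By (B1), $\phi_Q(y)\le\phi_Q(y_*)+C$. Now (B6) gives $H_Q(y_*)\preceq CH_Q(y)$, and (B4) gives $\det H_Q(y)\le C\det H_Q(y_*)$. So $H_Q(y)\asymp H_Q(y_*)$. The same holds for $y'$, and the claim follows.
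\end{proof}

\begin{lemma}\label{lem:model}
If $z$ is valid, then $z\in\operatorname{int}K_e$, $\widehat H_z\asymp H_e(z)$, and $\lambda_z(z)\ge\phi_e(z)-C$. Every $z\in K_e$ with $\dist(z,\partial K_e)\ge\rho/2$ is valid.
\end{lemma}

\begin{proof}
When the procedure stops, $\cM_{K_e}(z)$ contains the points $\pm c_0v_i$. By (B1),
\[
\cM_{K_e}(z)\subset\cM_{Q_z}(z)\subset C\cM_{K_e}(z).
\]
The first three claims now follow from (B1) and (B4).

Consider a round that does not stop, in coordinates where $H_Q(z)=I$. The set $\cM_Q(z)$ contains the unit ball and lies in a ball of radius $C$. The cut confines it to a slab of half-width $c_0$. For small $c_0$ its volume is therefore at least halved. This volume starts below $e^{C\ell}$. If $\dist(z,\partial K_e)\ge\rho/2$, it stays above $c\rho^n$. So there are at most $C\ell\le\ell^2$ rounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
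On $\Omega_e$ we have $|\phi_e|\le C\ell$ and $\|v\|_y\le C|v|/\rho$. Take a Euclidean net of $\Omega_e$ with mesh $c\rho/\ell$; it has $e^{O(\ell)}$ points. For a net point $y$, Lemma~\ref{lem:model} shows that the number of sites in $D(y,1/(4\ell))$ is Poisson with mean at least $c\Lambda\ell^{-n}=c\ell^2$. By a union bound and (B2), outside a negligible event,
\begin{equation}\label{eqn:cover}
\text{every }y\in\Omega_e\text{ has a site in }D(y,1/\ell).
\end{equation}
For any fixed $C_1$, the window of any $a\in\Omega_e$ lies in a set of measure $O(\Lambda)$ that depends only on the nearest net point. The Poisson tail bound and a second union bound give the first claim of (d).

Put $\psi_*=\phi_e/\ell-\log t_e$. For every site $z$ we have $\lambda_z\le\phi_{Q_z}\le\phi_e$ and $t_z\ge t_e$. Hence
\begin{equation}\label{eqn:three}
\ell(\psi_*-\psi_z)=\tfrac12(\phi_e-\phi_{Q_z})+\tfrac12(\phi_e-\lambda_z)+\ell\log(t_z/t_e)
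\end{equation}
is a sum of three nonnegative terms.

Let $y\in\Omega_e$, and first take $z$ from \eqref{eqn:cover}. At $y$ the first two terms are at most $C$, by Lemma~\ref{lem:model} and (B1). So is the third, by (B5) applied to $t_z$ and $t_e$, which agree at $z$. Thus $\psi_*-C/\ell\le\psi_e\le\psi_*$ on $\Omega_e$. This proves the first claim of (a). The same site has $b_z(y)\ge1/2$, which proves the first claim of (c).

Next let $z$ be any site with $\psi_z(y)\ge\psi_e(y)-1/\ell$. Each term of \eqref{eqn:three} is then at most $C$ at $y$. The bound on the second term, Lemma~\ref{lem:model} and (B7) give
\begin{equation}\label{eqn:neighbor}
\|z-y\|_y\le C,\qquad H_e(z)\asymp H_e(y).
\end{equation}
By (B2), this also holds for every site with $b_z(y)>0$. The constants in \eqref{eqn:neighbor} do not depend on $C_1$. We can therefore choose $C_1$ so that all these sites come from the window of $a$ whenever $y\in D(a,1/2)$. This completes (c) and (d). It also shows that near $y$ the supremum defining $\psi_e$ is a finite maximum. By continuity, only the sites with $\psi_z(y)=\psi_e(y)$ matter there.

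For such a site, the bound on the first term of \eqref{eqn:three} and (B4) give $H_{Q_z}(y)\asymp H_e(y)$. Hence $\nabla^2\psi_z(y)\succeq cH_e(y)/\ell$, which is (b). Finally, $\nabla\phi_{Q_z}(y)$, $\nabla\lambda_z$ and $\nabla\log t_z(y)$ have dual norm at most $C$ at $y$, by (B1), \eqref{eqn:neighbor} and (B5). This completes (a).
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

We begin with the function $\Theta_\beta$ on $[1-5\ell,\infty)$, an interval that contains the range of $\psi_e$ on $\Omega_e$. The function $\sigma(a)=\log(1+e^a)$ satisfies $|\sigma'''|\le\sigma''\le\sigma'\le\sigma$. It follows that $1\le\Theta_\beta'\le\Theta_\beta$ and $0<\Theta_\beta''\le\Theta_\beta'$, and that
\begin{equation}\label{eqn:stable}
\log\Theta_\beta,\ \log\Theta_\beta',\ \log\Theta_\beta''\ \text{ are $1$-Lipschitz functions of }\log\beta .
\end{equation}
Write $\omega_e=\Theta_\beta'(\psi_e(y_e))$. By Proposition~\ref{prop:barrier}(a) and \eqref{eqn:omega}, on $\Omega_e$ we have
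\begin{equation}\label{eqn:size}
\omega_e\asymp\omega_\beta(t_e),\qquad \Theta_\beta(\psi_e)\le C\ell+C\min\Big\{\frac1{\beta t_e},\,N\ell\Big\}.
\end{equation}

Let $\nu_\beta\propto e^{-\beta\sum s_e}$ on $\{Y:y_e\in K_e\text{ for all }e\}$. Then $\pi_{\beta,0}$ is $\nu_\beta$ conditioned on $\cY$. Call $Y$ \emph{regular} if $\dist(y_e,\partial K_e)\ge16\rho$ and $s_e\le B/4$ for all $e$.

\begin{lemma}\label{lem:regular}
Let $\beta\in[\beta_0/2,2]$ and $w\in[0,1]$.
\begin{itemize}[itemsep=0pt]
\item[(a)] Under $\nu_\beta$ and under $\pi_{\beta,w}$, both $\EE(s_e+G)/B$ and the probability that $Y$ is not regular are negligible.
\item[(b)] Under $\pi_{\beta,0}$ we have $\EE R_\beta\le C\ell m$, and $\PP(w_0R_\beta>1)$ is negligible.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $V$ be the potential in question, and let $Y^0$ have $x=0$ and all $s_e=G+1$. Each $K_e$ contains the unit ball around $y_e^0$. By \eqref{eqn:size}, both $V(Y^0)$ and $\Delta=V(Y^0)-\inf V$ are at most $Cm(G+N\ell)$. The map $Y\mapsto(1-r)Y+rY^0$ sends the domain into its part where $\dist(y_e,\partial K_e)\ge r$ for all $e$. By convexity it raises $V$ by a most $r\Delta$. That part therefore has mass at least $(1-r)^{d+m}e^{-r\Delta}$. Take $r=16\rho$.

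By (L1), $\beta\sum_e\EE s_e\le\EE V\le V(Y^0)+d+m$. Since $s_e+G\ge0$ and $\beta B\ge e^{2\ell}/2$, the ratio $\EE(s_e+G)/B$ is negligible. Markov's inequality finishes (a).

(b) Under $\nu_\beta$ and given $x$, the slacks $t_e$ are independent truncated expon_entials with density at most $2\beta$. Let $X_e=\Theta_\beta(\psi_e)\mathbf 1_{\Omega_e}$. By \eqref{eqn:size},
\[
0\le X_e\le CN\ell,\qquad \EE[X_e\mid x]\le C\ell+C\log(2B/\rho)\le C\ell .
\]
Hence $\EE\exp\big(\sum_eX_e/(CN\ell)\big)\le(1+2/N)^m\le e^2$. Both claims follow, because $1/w_0=N\ell^3$ and $\nu_\beta(\cY)\ge1/2$.
\end{proof}

For $v\in\RR^{d+m}$, let $v_e\in\RR^n$ be its part belonging to term $e$. Define the continuous, positive definite matrix field $\mathsf H$ by
\[
|v|^2_{\mathsf H(Y)}=\sum_e\omega_e\|v_e\|_{y_e}^2 .
\]
Fix $\beta\in[\beta_0,1]$ and $w\in(0,1]$. A potential $\widetilde V=\tilde\beta\sum_es_e+\sum_e\widetilde\Theta(\psi_e)$ is \emph{admissible} if $\tilde\beta,\widetilde\Theta,\widetilde\Theta',\widetilde\Theta''$ are within a factor of $2$ of $\beta,w\Theta_\beta,w\Theta'_\beta,w\Theta''_\beta$, respectively.

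\begin{lemma}\label{lem:variance}
Let $\widetilde V$ be admissible. Under the law proportional to $e^{-\widetilde V}$ on $\cY$, the following hold.
\begin{itemize}[itemsep=0pt]
\item[(a)] $\Var\,g\le\frac{C\ell}w\EE|\nabla g|^2_{\mathsf H^{-1}}$. In particular, $\Var\sum_eg_e(y_e)\le\frac{C\ell}w\sum_e\EE\big[(\|\nabla g_e\|^*_{y_e})^2/\omega_e\big]$.
\item[(b)] If $|F'|\le w\Theta_\beta'$, then $\Var\sum_eF(\psi_e)\le C\ell^2wm$.
\item[(c)] $\Var\big(\beta\sum_es_e\big)\le C\ell^2m$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\widetilde\Theta$ is convex and increasing. By Proposition~\ref{prop:barrier}(b), $\widetilde\Theta(\psi_e)$ is locally a finite maximum of smooth functions whose Hessians are at least $cw\omega_eH_e/\ell$. Hence $\nabla^2\widetilde V\succeq cw\mathsf H/\ell$ in the sense of distributions, and (L3) gives the first bound in (a). The second follows by the Cauchy--Schwarz inequality.

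Tilting a law by $e^{-X}$ cannot increase the mean of $X$. So the mean of $\sum_e\widetilde\Theta(\psi_e)$ is at most its mean under $\pi_{\tilde\beta,0}$. By \eqref{eqn:stable} and Lemma~\ref{lem:regular}(b), this is at most $C\ell wm$. Since $\Theta'_\beta\le\Theta_\beta$, we get $\sum_e\EE\omega_e\le C\ell m$. Now (b) follows from (a) and $\|\nabla\psi_e\|^*_{y_e}\le C$.

For (c), write $\tilde\beta\sum_es_e=\widetilde V-\sum_e\widetilde\Theta(\psi_e)$ and use (L1) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
If $y\in E_z$, then $\widehat H_z\asymp H_e(y)$, and $t_e(z)\asymp t_e(y)$ by (B5). Also, by \eqref{eqn:local},
\[
(\partial_vb_z)^2\le Cb_z\|v\|_y^2,\qquad |\partial_v^2b_z|\le C\|v\|_y^2 .
\]
We bound the Fisher information of $O$ about $Y$ in a direction $v$, using Proposition~\ref{prop:barrier}(c). The choice of $z_e$ contributes at most
\[
\sum_z\frac{(\partial_{v_e}b_z)^2}{b_z\Sigma_e}\le C\Lambda\|v_e\|^2_{y_e}.
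\]
Given $z_e$, the Gaussian $u_e$ contributes at most $C\eta^{-1}\omega_e\|v_e\|^2_{y_e}$. The total is at most $C\eta^{-1}|v|_{\mathsf H}^2$.

Let $F(O)$ be bounded, and put $g(Y)=\EE[F\mid Y]$. The Cram\'er--Rao inequality gives $|\nabla g|^2_{\mathsf H^{-1}}\le C\eta^{-1}\Var(F\mid Y)$. With $A=C\ell/(w\eta)$, Lemma~\ref{lem:variance}(a) yields
\[
\Var\,g\le A\,\EE\Var(F\mid Y)=A(\Var F-\Var\,g).
\]
So the operator $\mathcal K:F\mapsto\EE[F\mid Y]$ has squared norm at most $A/(1+A)$ on functions of mean zero. We have $P_{\beta,w}=\mathcal K\mathcal K^*$. This kernel is therefore reversible and positive semidefinite, with gap at least $1/(1+A)\ge w\Lambda^{-4}$.

Up to a constant, the negative log-density of the posterior is
\[
V_{\beta,w}(Y)+\sum_e\Big[-\log b_{z_e}(y_e)+\log\Sigma_e(y_e)+\frac{\omega_\beta(t_e(z_e))}{2\eta}|y_e-u_e|^2_{\widehat H_{z_e}}\Big].
\]
Only $\log\Sigma_e$ may fail to be convex. Its Hessian is at least $-C\Lambda^2H_e$, and the quadratic term has Hessian at least $c\Lambda^3H_e$. So the sum is convex.
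\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The \emph{ideal run} starts from $\pi_0$ and applies the kernels $P_j$ exactly. By Lemma~\ref{lem:regular} and $\beta_0|f|\le e^{-\ell}$, each initial trial has law $\pi_{\beta_0,0}$ up to a negligible error, and it is accepted with probability at least $1/2$. So the algorithm starts within negligible distance of $\pi_0$. It then agrees with the ideal run for as long as the states are regular. We show below that they all are, outside a negligible event. The number of queries is always bounded by a polynomial in $N$ and $\ell$, so negligible events do not affect the cost. It is therefore enough to analyze the ideal run.

\subsection{Accuracy and running time}

Let $\varrho_j=\mathrm d\pi_{j-1}/\mathrm d\pi_j$, and let $q_j$ be the law of the state at the start of stage $j$. Call stage $j$ \emph{warm} if $\mathrm dq_j/\mathrm d\pi_j\le16$ at its starting point.

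\begin{lemma}\label{lem:warm}
We have $\Var_{\pi_j}\varrho_j\le C\ell^2h_j^2w_jm$ and $\pi_{j-1}(\varrho_j>8)\le e^{-\ell}$. The kernel $P_j^{T_j}$ contracts functions of mean zero in $L^2(\pi_j)$ by a factor $e^{-\ell}$. Outside a negligible event, all stages are warm.
\end{lemma}

\begin{proof}
Let $U=V_{j-1}-V_j$ and $A(r)=\log\int_{\cY}e^{-V_j-rU}$. For $0\le r\le\ell$ we have $rh_j\le\ell^{-2}$, so $V_j+rU$ is admissible by \eqref{eqn:stable}. The parameter $\beta$ changes only while $w=1$. Lemma~\ref{lem:variance}(b,c) thus gives $A''(r)=\Var\,U\le C\ell^2h_j^2w_jm$. For $2\le q\le\ell$, convexity of $A$ gives
\[
\log\EE_{\pi_j}\varrho_j^q=A(q)-A(0)-q\big(A(1)-A(0)\big)\le A(q)-A(0)-qA'(0)\le Cq^2\ell^2h_j^2w_jm\le C\ell^{-2}.
\]
The cases $q=2$ and $q=\ell$ give the first two claims.

The gap of $P_j$ times $T_j$ is at least $c\Lambda^4\ell^{-3}w_jN/\sqrt{1+w_jN}$. This is at least $\ell$, because $w_jN\ge\ell^{-3}$ and $\Lambda\ge\ell^4$. The third claim follows. By induction on $j$, the law $q_j$ is within $Cje^{-\ell}$ of $\pi_{j-1}$ in total variation. For $E=\{\mathrm dq_j/\mathrm d\pi_j>16\}$ we get
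\[
q_j(E)\le8\pi_j(E)+Cje^{-\ell}\le\tfrac12q_j(E)+Cje^{-\ell},
\]
which proves the last claim.
\end{proof}

On the event that stage $j$ is warm, the law of its trajectory is at most $16$ times the stationary law. In particular, by Lemma~\ref{lem:regular}(a), all states are regular outside a negligible event.

\paragraph{Sampling.}
The final state has law $\pi_{1,w_0}$ up to a negligible error. It is accepted with probability at least $1/e$, and the accepted law is proportional to $\pi_{1,0}\min\{1,e^{1-w_0R_1}\}$. By Lemma~\ref{lem:regular}, this is within negligible distance of $\nu_1$. The $x$-marginal of $\nu_1$ is proportional to $\prod_e(e^{-f_e}-e^{-B})$, which is within negligible distance of $p$.

\paragraph{Integration.}
Let $Z_j=\int_{\cY}e^{-V_j}$. By Jensen's inequality and Lemma~\ref{lem:regular}(b), replacing $w_0$ by $0$ changes $\log Z_0$ and $\log Z_J$ by at most $Cw_0\ell m\le C\epsilon^2/\ell^2$. We then use Lemma~\ref{lem:regular}(a) and integrate out the heights. This shows that $Z_0=2^d\beta_0^{-m}$ and $Z_J=Z$, each up to a relative error $\epsilon/10$.

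Now $\hat r_j=Z_{j-1}/Z_j$ times the average of $\varrho_j$ over the last $T_j$ states. Let $F_j$ be the average of $\min\{\varrho_j,8\}-1$ over these states. Outside a negligible event, $\hat r_j=(1+F_j)Z_{j-1}/Z_j$ for all $j$.

In a stationary reversible chain with gap $\gamma$, an average of $T$ values of $g$ has variance at most $2\Var\,g/(\gamma T)$. Up to negligible terms, we therefore have
\[
\sum_j\EE F_j^2\le\sum_j\frac{C\ell^2h_j^2w_jm}{w_j\Lambda^{-4}\cdot\Lambda^8h_jN}\le\frac{\epsilon^2}\ell .
\]
For $i<j$, the variable $F_i$ is bounded and is known at the start of stage $j$. Because the first $T_j$ steps are discarded, the conditional mean of $F_j$ given the starting point has negligible norm in $L^2(\pi_j)$. Since stage $j$ is warm outside a negligible event, $\EE F_iF_j$ is negligible.

By Markov's inequality, with probability at least $3/4$ we have both $|\sum_jF_j|\le\epsilon/10$ and $\sum_jF_j^2\le\epsilon^2/100$. Then $|\sum_j\log(1+F_j)|\le\epsilon/8$, and $|\widehat Z/Z-1|\le\epsilon$.

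\paragraph{Running time.}
The local models involve polytopes with $\tO(1)$ facets in fixed dimension. The only other nontrivial operation is to sample the posterior, which is log-concave and can be evaluated from the stored data. Outside a negligible event, $b_{z_e}(y_e)\ge e^{-\ell}$ for all $e$ at the current state, and by reversibility also at the next state. We may therefore restrict the posterior to the convex set $\{b_{z_e}(y_e)\ge e^{-2\ell}\text{ for all }e\}$. This set contains a ball of radius $e^{-C\ell}$ around the current state. Outside a negligible event, its diameter and the oscillation of the log-density are at most $e^{C\ell}$. By (L4), each of the $\tO(N)$ steps takes polynomial time and adds a negligible error.

\subsection{The number of queries}

Initialization takes $\tO(m)$ queries, and there are at most $3\ell$ runs. It remains to show that one run creates $\tO(mN^{\alpha_k})$ anchors in expectation. We use four lemmas, which are proved in Appendix~\ref{app:key}.

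Let $\bar y_e$ be the mean of $y_e$ under $\pi_{\beta,w}$. Let $\dist_o(y)$ be the distance from $y$ to $\partial K_e$ in the norm $\|\cdot\|_o$. Cells are counted by the measure
\[
\mathfrak h(A)=\int_A\sqrt{\det H_e(y)}\rd y .
\]
By (B2), $\mathfrak h(D(y,r))\asymp r^n$ for $r\le1/2$.

\begin{lemma}[The marginals]\label{lem:marginal}
At each point of the path \eqref{eqn:path} and for each $e$:
\begin{itemize}[itemsep=0pt]
\item[(a)] $\EE\|y_e-\bar y_e\|^2_{\bar y_e}\le C$, and $\PP(\|y_e-\bar y_e\|_{\bar y_e}>C\ell)\le e^{-\ell}$;
\item[(b)] $\PP(\dist_{\bar y_e}(y_e)<\delta)\le2n\delta$ for all $\delta>0$;
\item[(c)] $\beta\,t_e(\bar y_e)\le C\ell$, and the height of $\bar y_e$ is at most $B/4$.
\end{itemize}
\end{lemma}

\begin{lemma}[Motion of the means]\label{lem:motion}
Along the path \eqref{eqn:path}, $\sum_e\int\|\mathrm d\bar y_e\|_{\bar y_e}\le C\ell^3m$.
\end{lemma}

\begin{lemma}[Visiting a cell]\label{lem:visit}
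Let $y\in\operatorname{int}K_e$. Run $T$ steps of $P_{\beta,w}$ from $\pi_{\beta,w}$. The probability that $y_e$ lies in $D(y,1/8)$ at some step is at most
\[
C\Big(1+\frac T{\omega_\beta(t_e(y))}\Big)\,\pi_{\beta,w}\big(y_e\in D(y,1/2)\big).
\]
\end{lemma}

\begin{lemma}[Counting cells]\label{lem:count}
Let $o\in\operatorname{int}K_e$ and $\delta,\theta>0$. Let $A$ be the set of $y\in K_e$ with height at most $B/3$ such that $\|y-o\|_o\le C\ell$, $\delta\le\dist_o(y)<2\delta$, and $t_e(y)\ge\theta\,t_e(o)/2$. Then
\[
\mathfrak h(A)=\tO\big(\theta^{-1/2}\delta^{-(k-1)/2}\big).
\]
\end{lemma}

\begin{itemize}[leftmargin=1em]
\item \textbf{First step:} \emph{Epochs.}
For each $e$, cut the path into consecutive pieces on each of which $\int\|\mathrm d\bar y_e\|_{\bar y_e}\le1/10$. We call these pieces \emph{epochs}. By Lemma~\ref{lem:motion}, $\tO(m)$ epochs suffice for all terms together. We show that, in expectation, term $e$ gains $\tO(N^{\alpha_k})$ anchors during each of its epochs.

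Fix $e$ and an epoch, and let $o$ be the value of $\bar y_e$ at its start. By (B2), $\bar y_e\in D(o,1/8)$ throughout the epoch. By (B2) and (B5), the bounds of Lemma~\ref{lem:marginal} hold at every stage of the epoch with $o$ in place of $\bar y_e$, after enlarging the constants.

\item \textbf{Second step:} \emph{From anchors to visited cells.}
We discard the negligible event that some stage is not warm, some state is not regular, or some state of the epoch has $\|y_e-o\|_o>C\ell$. A new anchor lies outside the cells of all earlier ones. By (B2), the sets $D(a,c)$ around the anchors are therefore disjoint for a small constant $c$. Each has $\mathfrak h$-measure at least a constant, and $y\in D(a,c)$ implies $a\in D(y,1/8)$. By (B5) and (B6), those created in this epoch lie in
\[
\mathcal A=\{y\in\Omega_e:\ \|y-o\|_o\le C\ell,\ \text{the height of $y$ is at most }B/3\}.
\]
Their expected number is thus at most
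\begin{equation}\label{eqn:anchors}
C\int_{\mathcal A}\PP\big(y_e\text{ visits }D(y,1/8)\text{ in a warm stage of the epoch}\big)\,\mathfrak h(\mathrm dy).
\end{equation}

\item \textbf{Third step:} \emph{Dyadic classes.}
Split $\mathcal A$ into $O(\ell^2)$ classes $A_{\delta,\theta}$. Here $\delta$ and $\theta\le1$ are powers of two, and the class is defined by
\[
\delta\le\dist_o(y)<2\delta,\qquad \theta/2<\min\{1,t_e(y)/t_e(o)\}\le\theta .
\]
Let $\mathbf e$ be the unit vector in the height direction. We have $o\pm t_e(o)\mathbf e\in K_e$, so $\|\mathbf e\|_o\le C/t_e(o)$ by (B1). Hence $\dist_o(y)\le Ct_e(y)/t_e(o)$. Also $\dist_o(y)\le C\ell$ on $\mathcal A$, since $\dist_o(o)\le C$. Every nonempty class therefore satisfies
\begin{equation}\label{eqn:deltatheta}
\delta\le C\ell\theta .
\end{equation}
By \eqref{eqn:omega} and Lemma~\ref{lem:marginal}(c), we have $1/\omega_{\beta_j}(t_e(y))\le C\ell\theta+1/N$ on the class, at every stage $j$ of the epoch.

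For fixed $y_e$, the set of $y$ with $y_e\in D(y,1/2)$ has $\mathfrak h$-measure at most $C$, by (B2). By (B5), it meets the class only if $\dist_o(y_e)\le3\delta$. Fubini's theorem and Lemma~\ref{lem:marginal}(b) give
\[
\int_{A_{\delta,\theta}}\pi_j\big(y_e\in D(y,1/2)\big)\,\mathfrak h(\mathrm dy)\le C\delta .
\]
We apply Lemma~\ref{lem:visit} and sum over the stages, using \eqref{eqn:schedule}. This shows that the class contributes $\tO(\delta\sqrt N+N\delta\theta)$ to \eqref{eqn:anchors}. It also contributes at most $C\mathfrak h(A_{\delta,\theta})$. With $M=\theta^{-1/2}\delta^{-(k-1)/2}$, Lemma~\ref{lem:count} bounds its contribution by
\[
\tO\Big(\min\{M,\,N\delta\theta\}+\min\{M,\,\delta\sqrt N\}\Big).
\]

\item \textbf{Fourth step:} \emph{The exponent.}
A minimum is at most any weighted geometric mean. For $k\ge2$,
\[
\min\{M,N\delta\theta\}\le M^{1-\alpha_k}(N\delta\theta)^{\alpha_k}=N^{\alpha_k}\theta^{(k-2)/(k+1)}\le N^{\alpha_k}.
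\]
For $k=1$ the same mean equals $N^{1/5}(\delta/\theta)^{1/5}$, which is $\tO(N^{1/5})$ by \eqref{eqn:deltatheta}. Also by \eqref{eqn:deltatheta}, $M=\tO(\delta^{-k/2})$. Hence
\[
\min\{M,\delta\sqrt N\}\le M^{2/(k+2)}(\delta\sqrt N)^{k/(k+2)}=\tO\big(N^{k/(2k+4)}\big),
\]
and $k/(2k+4)\le\alpha_k$ for all $k\ge1$.
\end{itemize}
Summing over the classes and the epochs completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Fix a smooth function $b\ge0$, not identically zero, with compact support in $(0,1)^k$. For an integer $r\ge1$ and independent uniform signs $\sigma_{e,i}$, define
\[
e^{-f_e(\xi)}=e^{-|\xi|^2}+a\,r^{-2}\sum_{i\in\{0,\dots,r-1\}^k}\sigma_{e,i}\,b(r\xi-i).
\]
The perturbation has $C^2$ norm $O(a)$. For a small constant $a$ we thus have $I\preceq\nabla^2f_e\preceq3I$, and the minimizer is $0$. The sets $S_e$ are disjoint, so on the cube or on $\RR^d$,
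\[
\log Z=\text{const}+\sum_e\log\Big(1+\delta\sum_i\sigma_{e,i}\Big),\qquad \delta\asymp r^{-k-2},\quad \delta r^k\le\tfrac12 .
\]
Changing any one sign from $-1$ to $1$ increases $\log Z$ by at least $\delta$.

A query depends on at most one sign, and we reveal that sign to the algorithm. Suppose the expected number of queries is at most $mr^k/20$. With probability at least $9/10$, the number $U$ of unrevealed signs is then at least $mr^k/2$. Given the transcript and the algorithm's randomness, these signs are independent and uniform.

The output is correct only if $\log Z$ lies in a given interval of length $3\epsilon$. The sign vectors for which this holds contain no chain, in the coordinatewise order, with more than $1+3\epsilon/\delta$ elements. They are therefore a union of at most that many antichains. By Sperner's theorem, their conditional probability is at most
\[
\frac{1+3\epsilon/\delta}{\sqrt U}\le\sqrt{\frac2{mr^k}}+\frac{C\epsilon\,r^{(k+4)/2}}{\sqrt m}.
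\]
Take $r=\lfloor c(m/\epsilon^2)^{1/(k+4)}\rfloor$ with $c$ small. When $m/\epsilon^2$ exceeds a large constant, the right side is at most $1/2$. The algorithm then succeeds with probability at most $1/10+1/2<2/3$. So its worst-case cost must exceed $mr^k/20$. \qed

\section{Key lemmas in the proof of Theorem~\ref{thm:main}}\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:marginal}]
Let $\nu$ be the density of $y_e$, which is log-concave, and write $\bar y=\bar y_e$.

(a) By (L2), $\cM_{K_e}(\bar y)$ contains a constant multiple of the covariance ellipsoid of $\nu$. By (B1), $\Cov(\nu)\preceq CH_e(\bar y)^{-1}$. This gives the moment bound, and (L2) gives the tail bound.

(b) We may assume $\delta<1$. Since $D(\bar y,1)\subset K_e$, we have $\dist_{\bar y}\ge\delta$ on $(1-\delta)K_e+\delta\bar y$. By log-concavity and (L1), this set has mass
\[
(1-\delta)^n\int_{K_e}\nu\big((1-\delta)y+\delta\bar y\big)\rd y\ge(1-\delta)^n\int\nu(y)^{1-\delta}\nu(\bar y)^\delta\rd y\ge(1-\delta)^ne^{-n\delta}\ge1-2n\delta .
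\]

(c) The bound on the height follows from Lemma~\ref{lem:regular}(a). The same lemma and the concavity of the distance to the boundary give $\dist(\bar y,\partial K_e)\ge8\rho$. Put $t=t_e(\bar y)$, and let $y'$ lie directly below $\bar y$, with slack $t/2$. By concavity again, $y'\in\Omega_e$.

The height $s_e$ occurs only in term $e$. On $\Omega_e$, the density $\nu(\xi,s)$ is therefore $e^{-\beta s-w\Theta_\beta(\psi_e(\xi,s))}$ times a function of $\xi$ alone. The inequality $\nu(y')\le e^n\nu(\bar y)$ and \eqref{eqn:size} give
\[
\beta t/2\le n+w\Theta_\beta(\psi_e(y'))\le C\ell+C/(\beta t).
\]
Hence $\beta t\le C\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:motion}]
Let a dot denote the derivative with respect to arc length in $(\log\beta,\log w)$. Then $\dot{\bar y}_e=-\Cov(y_e,\dot V)$. Choose $\xi_e$ with $\|\xi_e\|^*_{\bar y_e}\le1$ and $\langle\xi_e,\dot{\bar y}_e\rangle=\|\dot{\bar y}_e\|_{\bar y_e}$. This gives
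\[
\sum_e\|\dot{\bar y}_e\|_{\bar y_e}=-\Cov\Big(\sum_e\langle\xi_e,y_e\rangle,\ \dot V\Big).
\]
The dual form of (B6) is $\|\xi_e\|^*_{y_e}\le C(1+\|y_e-\bar y_e\|_{\bar y_e})$. By Lemma~\ref{lem:variance}(a), Lemma~\ref{lem:marginal}(a) and $\omega_e\ge1$,
\[
\Var\sum_e\langle\xi_e,y_e\rangle\le C\ell m/w .
\]
By \eqref{eqn:stable} and Lemma~\ref{lem:variance}(b,c), $\Var\,\dot V\le C\ell^2wm$, since $\beta$ moves only while $w=1$. The weight $w$ cancels in the Cauchy--Schwarz inequality, and the sum is at most $C\ell^{3/2}m$. The path has length at most $C\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:visit}]
We use the forward--backward martingale decomposition of Lyons and Zheng, in the discrete form of \citet{NPSS}. Let $(Y_i)$ be the stationary chain with kernel $P$, let $g$ be bounded, and put $\sigma^2=\EE(g(Y_1)-g(Y_0))^2$. The variables $\Delta_i=g(Y_{i+1})-Pg(Y_i)$ are martingale differences. By reversibility, so are $\Delta_i'=g(Y_{i-1})-Pg(Y_i)$ in reversed time. Each has second moment at most $\sigma^2$, and
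\[
g(Y_{i+1})-g(Y_{i-1})=\Delta_i-\Delta_i'.
\]
Sum over $i$ of each parity and apply Doob's inequality. This gives
\begin{equation}\label{eqn:maximal}
\EE\max_{i\le T}g(Y_i)^2\le C\big(\EE g(Y_0)^2+T\sigma^2\big).
\end{equation}

Take $g(Y)=\chi(y_e)$, where $\chi(v)=\min\{1,(2-8\|v-y\|_y)_+\}$. This function equals $1$ on $D(y,1/8)$ and vanishes outside $D(y,1/4)$. Let $F(O)=\chi(u_e)$ if $E_{z_e}$ meets $D(y,1/4)$, and let $F(O)=0$ otherwise. Given $O$, the states $Y_0$ and $Y_1$ are independent with the same law. Hence
\[
\sigma^2=2\,\EE\Var(g(Y_0)\mid O)\le2\,\EE\big(g(Y_0)-F(O)\big)^2 .
\]
If $E_{z_e}$ misses $D(y,1/4)$, the difference is zero. Otherwise, (B2) and (B5) give $y_e\in D(y,1/2)$, $\widehat H_{z_e}\asymp H_e(y)$, and $t_e(z_e)\asymp t_e(y)$. The difference is then at most $8\|y_e-u_e\|_y$, whose conditional second moment is at most $C\eta/\omega_\beta(t_e(y))$. So
\[
\sigma^2\le\frac C{\omega_\beta(t_e(y))}\,\pi_{\beta,w}\big(y_e\in D(y,1/2)\big).
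\]
Substituting this in \eqref{eqn:maximal} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The measure $\mathfrak h$ is invariant under affine maps. We use coordinates in which $o=0$ and $\|\cdot\|_o$ is Euclidean. The map $\nabla\phi_e$ is injective, with Jacobian $\det H_e$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eqn:CS}
\mathfrak h(A)^2\le\vol(A)\cdot\vol\big(\nabla\phi_e(A)\big).
\end{equation}

The body $K'=K_e\cap\{|y|\le C\ell\}$ contains the unit ball. If $\delta<1/2$, then $A\subset K'\setminus(1-2\delta)K'$. For every $\delta$, we conclude that $\vol(A)\le2n\delta\,\vol(K')\le C\ell^n\delta$.

Let $y\in A$. The set $\cM_{K_e}(y)$ contains the ball of radius $\delta$, so (B1) gives $|\nabla\phi_e(y)|\le C/\delta$. Let $\mathbf e$ be the vector that raises the height by one. The height of $y$ is at most $B/3$, so $t_e(y)\mathbf e\in\cM_{K_e}(y)$, and (B1) gives
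\[
|\langle\nabla\phi_e(y),\mathbf e\rangle|\le\frac C{t_e(y)}\le\frac C{\theta\,t_e(o)}.
\]
The point $-t_e(o)\mathbf e$ lies on $\partial K_e$, so $|\mathbf e|\ge1/t_e(o)$. Thus $\nabla\phi_e(A)$ lies in a ball of radius $C/\delta$ and in a slab of half-width $C/\theta$. Its volume is at most $C\delta^{-k}/\theta$. Substituting both volume bounds in \eqref{eqn:CS} proves the lemma.
\end{proof}

\end{document}
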